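# Restarted and Ill-Conditioned Gram-Schmidt Walks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gram-Schmidt walk signs $n$ vectors of norm at most one so that their sum is 1-subgaussian. Anand, van den Brand and Chen showed that its concentration survives small numerical errors, provided each pivot is kept until it freezes. Their guarantee for backward stable solvers also assumes full column rank and degrades with the condition number. We determine how far these two hypotheses can be relaxed.

The first cannot be dropped, even in exact arithmetic. If the pivot is redrawn at every iteration, or at every tenth, the worst-case expected discrepancy is $\Theta(n^{1/4})$, and no pivot rule has a larger order. The second can be dropped at a price. With retained pivots and exact sampling and updates, the walk is $O(1)$-subgaussian for all inputs and all solvers of relative backward error $\eta$ if and only if $\eta=O(n^{-3/2})$.

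More generally, with exact sampling and updates, at most $s\le n$ abandoned pivots and $\eta\le n^{-1/2}$, the worst-case standard deviation in a unit direction is $\Theta(1+s^{1/4}+\eta^{1/2}n^{3/4})$.

## 1 Introduction

Vector balancing asks for signs that make a sum of vectors nearly cancel. It is a basic step in data thinning (Carrell et al., 2025) and in experimental design (Harshaw et al., 2024). Let $B=[b_1,\dots,b_n]\in\mathbb R^{m\times n}$ have $\|b_i\|_2\le1$, and let $z_0\in[-1,1]^n$. The Gram-Schmidt walk of Bansal et al. (2019) outputs a random $z\in\{\pm1\}^n$. Harshaw et al. (2024) proved that the discrepancy vector $D=B(z-z_0)$ satisfies

$$\mathbb E\exp\langle D,v\rangle\le\exp\big(\tfrac12\|v\|_2^2\big)\qquad\text{for all }v\in\mathbb R^m. \tag{1}$$

In particular, $\mathbb E\|D\|_\infty\le\sqrt{2\log 2m}$. Each iteration moves a distinguished coordinate, the *pivot*, and solves a least-squares problem to compensate with the others.

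Anand, van den Brand and Chen (2026) study what remains of (1) in finite precision. They allow errors in the directions, branch probabilities and updates, and show that these add a term linear in $\|v\|_2$ to the exponent. They also give an example in which update errors produce a bias matching their bound. Two hypotheses of their analysis come with no such example.

The first is that a pivot is kept until it freezes. An implementation violates this if it refreshes a factorization, or recovers from a breakdown, by calling the walk afresh on the current iterate. For $s$ scheduled restarts, applying (1) between restarts bounds the standard deviation by $\sqrt{s+1}$. This leaves open whether anything is really lost.

The second is good conditioning. For a solver of backward error $\eta$, their penalty has order $n\eta\kappa_B$, where $\kappa_B=\|B\|_2/\sigma_{\min}(B)$. As they point out, this excludes wide matrices such as the $2\times n$ matrix in their experiments.

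We settle both questions with examples and matching upper bounds.

1. **Restarts cost a fourth root.** We construct an input on which $s$ early restarts force expected discrepancy $\Omega(s^{1/4})$. The arithmetic is exact, the start is the origin, and all pivots are drawn uniformly. For every pivot rule, the standard deviation in exact arithmetic is $O(1+s^{1/4})$.
2. **The smallest singular value can be removed.** With exact sampling and updates, $\kappa_B$ can be replaced by $\max\{1,\|B\|_2\}$ in the subgaussian bound, up to constants and for every rank. An example with unit columns shows that the resulting threshold $\eta\asymp n^{-3/2}$ is optimal for worst-case solvers.

Both examples have $\mathbb ED=0$, so correcting for bias cannot remove the loss.

### 1.1 Related Works

**Gram-Schmidt walk.** The analyses of Bansal et al. (2019), Harshaw et al. (2024), Bednorz and Godlewski (2024) and Anand et al. (2026) all retain the pivot. They rely on the orthogonality between pivot phases that this provides. We know of no earlier lower bound for a walk that abandons pivots. From Bansal et al. we borrow the bound on the displacement within a phase, and the idea of separating a deterministically bounded part from an exponential supermartingale. Our lower bounds concern this walk only. Other $O(1)$-subgaussian samplers exist, including the linear-time one of Aden-Ali (2026).

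**Backward error and regularization.** Harshaw et al. stack a multiple of the identity onto the covariates as part of their design. We use such a matrix only in the analysis. Regularized problems have been related to backward error by Karlson and Waldén (1997) for least squares, and by Dereziński et al. (2026) for linear systems. Our solver example uses the rank-one backward perturbation of Stewart (1977). Its clustered block is a reweighting of the lower-bound matrix of Anand et al.

## 2 Preliminaries and Notation

Unmarked norms are Euclidean or spectral, and $C$ denotes an absolute constant. We put $\|X\|_{\psi_2}=\inf\{a>0:\mathbb Ee^{X^2/a^2}\le2\}$. For a random vector we take the supremum over unit directions. Jensen's inequality gives $\|X\|_{\psi_2}\ge\mathbb E|X|$.

**The walk.** Set $z_1=z_0$. At iteration $t$, the active set is $A_t=\{i:|z_t(i)|<1\}$, and the other coordinates are *frozen*. The walk has a pivot $p_t\in A_t$, and we write $S_t=A_t\setminus\{p_t\}$. It picks a direction $\hat u_t$ supported on $A_t$ with $\hat u_t(p_t)=1$. The direction is *exact* if it minimizes $\|Bu\|$ among such vectors.

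The next iterate $z_{t+1}=z_t+\delta_t\hat u_t$ is one of the two endpoints of the feasible segment in $[-1,1]^n$, chosen so that $\mathbb E[\delta_t\mid\mathcal F_t]=0$. Here $\mathcal F_t$ contains everything before this choice, including $p_t$ and $\hat u_t$. The walk stops after at most $n$ iterations, and we pad it with zero steps. Thus $(z_t)$ is a martingale and $\mathbb ED=0$. Sampling and updates are exact, except in Corollary 2.5 and the lemma quoted for it.

**Pivots.** The *standard rule* draws a uniform pivot from $A_t$ at the start and whenever the previous pivot has frozen. A *restart* at iteration $t$ draws a uniform pivot from $A_t$ regardless. A *phase* is a maximal run of consecutive iterations with the same pivot. It is *abandoned* if its pivot is still active when it ends. Hence $s$ restarts abandon at most $s$ phases.

**Solvers.** Let $M_t=B_{S_t}$, and let $\hat x_t$ be the restriction of $\hat u_t$ to $S_t$. As in Lemma B.4 of Anand et al., a solver has *backward error $\eta$* if at every iteration there are $E_t,f_t$ with

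$$\hat x_t\in\arg\min_x\|(M_t+E_t)x+b_{p_t}+f_t\|,\qquad\|E_t\|\le\eta\|M_t\|,\qquad\|f_t\|\le\eta\|b_{p_t}\|. \tag{2}$$

We make no assumption on rank. Throughout,
$$\lambda=\eta\max\{1,\|B\|\}\le\eta\sqrt n.$$

### 2.1 Technical Contributions

Our first example involves no numerical error.

**Theorem 2.1 (Lower bound for restarts).** *Let $n\ge24$ and $R\subseteq[n]$, and suppose that $s=|R\cap[1,n/8]|\ge1$. There is a full-column-rank $B\in\mathbb R^{(n+1)\times n}$ with $\|B\|\le1$ and $\kappa_B=O(n^{5/2})$ for which the following holds. Run the walk from $z_0=0$ with exact directions, restarting at the iterations in $R$ and following the standard rule otherwise. Then a fixed coordinate $X$ of $D$ satisfies*
$$\mathbb E|X|\ge s^{1/4}/306.$$

Our second example follows the standard rule and perturbs only the solver.

**Theorem 2.2 (Lower bound for backward stable solvers).** *Let $n\ge24$ and $0<\eta\le n^{-1/2}$. There are a full-column-rank $B\in\mathbb R^{(n+1)\times n}$ with unit columns and a solver of backward error $\eta$ such that, under the standard rule from $z_0=0$, a fixed coordinate $X$ of $D$ satisfies*
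$$\mathbb E|X|\ge\eta^{1/2}n^{3/4}/750.$$
*Moreover, $f_t=0$ and every column of $E_t$ has norm at most $\eta$.*

The last sentence covers columnwise backward error, the form of guarantee known for Householder QR (Higham, 2002, Chapter 20). The theorem limits what can be deduced from such a guarantee. It does not assert that a particular routine commits these errors.

**Theorem 2.3 (Upper bounds).** *Let $\|b_i\|\le1$ for all $i$, let $z_0\in[-1,1]^n$, and let the solver have backward error $\eta$ with $\lambda\le1$.*

*(a) For any history-dependent pivot rule that abandons at most $s$ phases, and any unit $v$,*
$$\mathbb E\langle D,v\rangle^2\le32+23\sqrt s+150\,n\lambda.$$

*(b) For any history-dependent pivot rule and exact directions, $\mathbb E\|D\|_\infty\le7n^{1/4}$.*

*(c) Under the standard rule, $\|D\|_{\psi_2}\le C(1+n\lambda)$.*

For comparison with (c), the results of Anand et al. give $C(1+n\eta\kappa_B)$ when $B$ has full column rank and $\eta\kappa_B\le\frac12$. Note that $\kappa_B\ge\max\{1,\|B\|\}$.

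**Corollary 2.4 (Sharp rates).** *Let $n\ge24$.*

*(i) With exact directions and a restart every $k$ iterations, for fixed $k$, the worst-case value of $\mathbb E\|D\|_\infty$ is $\Theta(n^{1/4})$.*

*(ii) Under the standard rule, $\|D\|_{\psi_2}=O(1)$ uniformly over inputs and solvers of backward error $\eta=\eta(n)$ if and only if $\eta=O(n^{-3/2})$.*

*(iii) Let $0\le s\le n$ and $0\le\eta\le n^{-1/2}$. Over all inputs, unit vectors $v$, solvers of backward error $\eta$, and rules abandoning at most $s$ phases,*
$$\sup\big(\mathbb E\langle D,v\rangle^2\big)^{1/2}=\Theta\big(1+s^{1/4}+\eta^{1/2}n^{3/4}\big).$$

*Proof.* Combine the three theorems, using $\lambda\le\eta\sqrt n$. In (ii), a solver of backward error $n^{-1/2}$ also has backward error $\eta$ for every larger $\eta$. In (iii), the term $1$ is attained by $B=I$. For the term $s^{1/4}$, restart at the first $\min\{s,\lfloor n/8\rfloor\}$ iterations. ∎

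The condition number can also be removed when all error sources are present. In the *full model* of Anand et al. (their Section 3), the update is $z_{t+1}=z_t+\hat\delta_t\hat u_t+\varepsilon_t$ with $\|\varepsilon_t\|_\infty\le\varepsilon_{\rm iter}$. The branch probability is within $\varepsilon_{\rm pr}$ of the value that centers the step, and the two step lengths sum to at most $2$. Iterates stay feasible, frozen coordinates stay frozen, each iteration freezes a coordinate, and pivots follow the standard rule.

**Corollary 2.5 (Precision without conditioning).** *In the full model, suppose that $\varepsilon_{\rm iter}\le1$ and that the solver has backward error $\eta$ with $\lambda\le1$. Then $\mathbb Ee^{\langle D,v\rangle}\le\exp\big(\frac{1+\lambda}2\|v\|^2+a\|v\|\big)$ for all $v$, where*
$$a=15n^{3/2}\sqrt\lambda+\sqrt2\,\big(n^{3/2}(2\varepsilon_{\rm pr}+\varepsilon_{\rm iter})+n(n+1)\varepsilon_{\rm iter}\big).$$

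Consider the implementation in their Corollary B.7, which assumes a representable $z_0$ and no overflow or underflow. Suppose its solver has $\eta\le C_{\rm LS}2^{-L}$ with $L$ significand bits, where $C_{\rm LS}\ge1$. Then $O(\log(2nC_{\rm LS}/\zeta))$ significand bits and random bits per iteration make $\lambda$ and $a$ at most $\zeta\in(0,1]$, whatever the conditioning of $B$.

## 3 Restarts and Backward Errors in the Gram-Schmidt Walk

**Comparison with a regularized walk.** When $M_t$ is nearly singular, a backward stable direction can be far from the exact one. We compare it with a different direction. Let
$$\bar B=\begin{bmatrix}B\\ \sqrt\lambda\,I_n\end{bmatrix},$$
with columns $\bar b_i$. Let $\bar u_t$ be the exact direction for $\bar B$ at the realized active set and pivot. If $\lambda=0$, take $\bar u_t=\hat u_t$.

**Lemma 3.1.** *Assume (2) and $\lambda\le1$. For every $y$ supported on $S_t$,*
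$$|\langle B\hat u_t,By\rangle|\le2\lambda\big(\|y\|+\|\hat u_t\|\,\|By\|\big). \tag{3}$$
*Moreover, $\|\bar B(\hat u_t-\bar u_t)\|\le5\sqrt\lambda\,\|\hat u_t\|$.*

Although $\|\hat u_t\|$ can be huge, it enters the walk only through $\|\delta_t\hat u_t\|=\|z_{t+1}-z_t\|$. The squares of these lengths have expected sum at most $n$.

**Nearly orthogonal phases.** Let phase $k$ have pivot $p(k)$, and let $\Delta_k$ be the displacement of the iterate during that phase. Write
$$\bar B\Delta_k=D_k+F_k,\qquad D_k=\sum_{t\in\text{phase }k}\delta_t\bar B\bar u_t,$$
and put
$$W=\sum_{k<l}\Delta_l(p(k))^2,\qquad\Sigma=\sum_k\|F_k\|^2.$$

**Lemma 3.2.** *Under the hypotheses of Theorem 2.3(a), we have $\|D_k\|\le2\sqrt{1+\lambda}$, $\mathbb EW\le s$ and $\mathbb E\Sigma\le25n\lambda$. For $k<l$,*
$$\langle D_k,D_l\rangle=\langle D_k,\bar b_{p(k)}\rangle\,\Delta_l(p(k))-\langle D_k,F_l\rangle. \tag{4}$$

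With exact directions, a later phase therefore overlaps an earlier one only to the extent that it moves the earlier pivot. The off-diagonal part of the Gram matrix of the $D_k$ has expected Frobenius norm $O(\sqrt s)$. This bounds the variance and explains the fourth root.

**Attaining the bound.** The restart example makes $\Theta(s)$ phases share a component of size $s^{-1/4}$. For this, their pivots must move a constant distance and yet remain active. Each such pivot gets a private coordinate that freezes in its place. Under uniform redraws, however, some pivots are drawn again, and some private coordinates are drawn themselves. A shared pool of further coordinates makes all these unwanted steps negligibly short.

## 4 Conclusion

Keeping the pivot is necessary for the subgaussian guarantee of the Gram-Schmidt walk, while good conditioning is not. Two questions remain open. Under restarts we have matched the standard deviation, but have not shown that the $\psi_2$ norm is also $O(1+s^{1/4})$. We also do not know whether the rounding errors of a standard QR routine attain Theorem 2.2.

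## References

- I. Aden-Ali. Optimal online discrepancy minimization in linear time. arXiv:2607.04388, 2026.
- E. Anand, J. van den Brand and P. Chen. Finite-precision Gram-Schmidt walks. arXiv:2610.08562, 2026.
- N. Bansal, D. Dadush, S. Garg and S. Lovett. The Gram-Schmidt walk: a cure for the Banaszczyk blues. *Theory of Computing* 15(21), 2019. Lemma numbers follow arXiv:1708.01079.
- W. Bednorz and P. Godlewski. Some remarks on the Gram-Schmidt walk algorithm and consequences for Komlos conjecture. arXiv:2404.03534, 2024.
- D. L. Burkholder. Sharp inequalities for martingales and stochastic integrals. *Astérisque* 157–158, 1988.
- A. M. Carrell, A. Gong, A. Shetty, R. Dwivedi and L. Mackey. Low-rank thinning. ICML, 2025.
- M. Dereziński, Y. Nakatsukasa and E. Rebrova. Towards universal convergence of backward error in linear system solvers. arXiv:2604.16075, 2026.
- C. Harshaw, F. Sävje, D. Spielman and P. Zhang. Balancing covariates in randomized experiments with the Gram-Schmidt walk design. *Journal of the American Statistical Association* 119, 2024.
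- N. J. Higham. *Accuracy and Stability of Numerical Algorithms*, 2nd edition. SIAM, 2002.
- R. Karlson and B. Waldén. Estimation of optimal backward perturbation bounds for the linear least squares problem. *BIT* 37, 1997.
- G. W. Stewart. Research, development, and LINPACK. In *Mathematical Software III*, 1977.

**Outline of the Appendix**

- Appendix A gives two concentration lemmas.
- Appendix B proves the upper bounds.
- Appendix C gives the two constructions and is independent of Appendices A and B.

## A Auxiliary Lemmas

We quote the following extension of (1). Neither its statement nor its proof involves the accuracy of the computed directions.

**Lemma A.1 (Anand et al., 2026, Lemma 3.2).** *In the full model, let $B$ have columns of norm at most one, and let $u_t$ be an exact direction for the realized active set and pivot. Then for all $v$,*
$$\mathbb E\exp\sum_t\big(\hat\delta_t+\varepsilon_t(p_t)\big)\langle Bu_t,v\rangle\le\exp\Big(\tfrac12\|v\|^2+n^{3/2}(2\varepsilon_{\rm pr}+\varepsilon_{\rm iter})\|v\|\Big).$$

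**Lemma A.2.** *Let $(z_t)_{t\le n+1}$ be a martingale in $[-1,1]^n$, and let $h_t\in\mathbb R^n$ be $\mathcal F_t$-measurable. Suppose that, on every path, $\|h_1\|\le1$ and $\sum_i\|h_{t_{i+1}}-h_{t_i}\|^2\le1$ for all $t_1<t_2<\cdots$. Then $Y=\sum_t\langle h_t,z_{t+1}-z_t\rangle$ satisfies $\|Y\|_{\psi_2}\le C\sqrt n$.*

*Proof.* Fix $x\ge1$ and write $d_t=z_{t+1}-z_t$. Set $g_1=h_1$. For $t>1$, set $g_t=g_{t-1}$ if $\|h_t-g_{t-1}\|\le1/x$, and $g_t=h_t$ otherwise. The jumps of $g$ have lengths above $1/x$ whose squares sum to at most $1$. Their lengths therefore sum to at most $x$. The cube has diameter $2\sqrt n$, so summation by parts gives
$$\Big|\sum_t\langle g_t,d_t\rangle\Big|\le2\sqrt n\,(1+x)\le4x\sqrt n.$$

For the remainder $Y'=\sum_t\langle h_t-g_t,d_t\rangle$, put
$$w_t=\frac{x}{8\sqrt n}\langle h_t-g_t,d_t\rangle-\frac{\|z_{t+1}\|^2-\|z_t\|^2}{16n}.$$
Each of the two terms has absolute value at most $\|d_t\|/(8\sqrt n)$. Hence $w_t^2\le\|d_t\|^2/(16n)\le\frac14$. Also $\mathbb E[w_t\mid\mathcal F_t]=-\mathbb E[\|d_t\|^2\mid\mathcal F_t]/(16n)$. Since $e^w\le1+w+w^2$ for $w\le1$, we get $\mathbb E[e^{w_t}\mid\mathcal F_t]\le1$.

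The second terms telescope, so $\mathbb E\exp(xY'/(8\sqrt n))\le e^{1/16}$. The same holds for $-Y'$. Markov's inequality now gives $\Pr[|Y|>12x\sqrt n]\le3e^{-x^2}$ for every $x\ge1$, which implies the claim. ∎

## B Missing Proofs

### B.1 Proof of Lemma 3.1

Drop the index $t$. We have $\|E\|,\|f\|\le\lambda$ and $\|\hat u\|^2=1+\|\hat x\|^2$. Let $\tilde r=B\hat u+E\hat x+f$ be the residual of the perturbed problem. Optimality gives $(M+E)^\top\tilde r=0$ and $\|\tilde r\|\le\|b_p+f\|\le2$. Identifying $y$ with its restriction to $S$, we obtain
$$\langle B\hat u,By\rangle=-\langle\tilde r,Ey\rangle-\langle E\hat x+f,By\rangle.$$
Since $\|E\hat x+f\|\le2\lambda\|\hat u\|$, this proves (3).

Now take $y=\hat u-\bar u$, which is supported on $S$. The vector $\bar B\bar u$ is orthogonal to $\bar By$, so
$$\|\bar By\|^2=\langle B\hat u,By\rangle+\lambda\langle\hat u,y\rangle\le2\lambda\|y\|+2\lambda\|\hat u\|\|By\|+\lambda\|\hat u\|\|y\|.$$
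Use $\sqrt\lambda\|y\|\le\|\bar By\|$, $\|By\|\le\|\bar By\|$, $\|\hat u\|\ge1$ and $\lambda\le\sqrt\lambda$. The right side is then at most $5\sqrt\lambda\|\hat u\|\|\bar By\|$. ∎

### B.2 Proof of Lemma 3.2

Let $t_k$ be the first iteration of phase $k$, with $t_k=n+1$ if there is no such phase. These are stopping times because $p_t$ is $\mathcal F_t$-measurable. Thus $(\Delta_k)$, $(D_k)$ and $(F_k)$ are bounded martingale difference sequences.

*Size of a phase.* This is the argument of Bansal et al. (Lemma 3.7). Within phase $k$, we have $\bar B\bar u_t=P_t\bar b_{p(k)}$, where $P_t$ projects onto the orthogonal complement of the columns of $\bar B_{S_t}$. These projections increase with $t$. With the convention $P_{t_k-1}=0$,
$$D_k=\sum_{t_k\le t<t_{k+1}}\Big(\sum_{t\le t'<t_{k+1}}\delta_{t'}\Big)(P_t-P_{t-1})\bar b_{p(k)}.$$
Each inner sum is a displacement of the pivot, so its absolute value is at most $2$. The vectors $(P_t-P_{t-1})\bar b_{p(k)}$ are orthogonal components of $\bar b_{p(k)}$. Hence $\|D_k\|\le2\|\bar b_{p(k)}\|\le2\sqrt{1+\lambda}$.

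*Identity (4).* The vector $D_k$ is orthogonal to $\bar b_i$ for every $i\ne p(k)$ that is active at the end of phase $k$. For $l>k$, the vector $\Delta_l$ is supported on coordinates active at that time. So $\langle D_k,\bar B\Delta_l\rangle=\langle D_k,\bar b_{p(k)}\rangle\Delta_l(p(k))$, which is (4).

*The two expectations.* By orthogonality of martingale increments,
$$\mathbb E\Big[\sum_{l>k}\Delta_l(p(k))^2\,\Big|\,\mathcal F_{t_{k+1}}\Big]=1-z_{t_{k+1}}(p(k))^2.$$
This is at most $1$, and it vanishes unless phase $k$ is abandoned. Hence $\mathbb EW\le s$. Orthogonality and Lemma 3.1 also give
$$\mathbb E\Sigma=\mathbb E\sum_t\|\delta_t\bar B(\hat u_t-\bar u_t)\|^2\le25\lambda\,\mathbb E\sum_t\|z_{t+1}-z_t\|^2\le25n\lambda.\qquad∎$$

### B.3 Proof of Theorem 2.3

**(a)** Let $G=(\langle D_k,D_l\rangle)_{k,l}$, and let $q=\|G\|=\|\sum_kD_kD_k^\top\|$. By Lemma 3.2, the diagonal entries of $G$ are at most $8$, and $|\langle D_k,\bar b_{p(k)}\rangle|\le4$. Also $\sum_{k,l}\langle D_k,F_l\rangle^2\le q\Sigma$. Bounding the off-diagonal part of $G$ by its Frobenius norm and using (4),
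$$q\le8+\sqrt2\big(4\sqrt W+\sqrt{q\Sigma}\big)\le8+4\sqrt{2W}+\frac q2+\Sigma.$$
Thus $q\le16+8\sqrt{2W}+2\Sigma$.

With $\bar v=(v,0)$, we have $\langle D,v\rangle=\sum_k\langle D_k,\bar v\rangle+\sum_k\langle F_k,\bar v\rangle$. Both sums are martingales, so
$$\mathbb E\langle D,v\rangle^2\le2\,\mathbb Eq+2\,\mathbb E\Sigma\le32+16\sqrt{2s}+150n\lambda.$$

**(b)** Here $\lambda=0$ and $F_k=0$. There are at most $n$ phases, so Lemma 3.2 gives $\mathbb E\|G\|_F^2\le16n+8\,\mathbb EW\le24n$. For martingale differences $\xi_k$, Burkholder's inequality (1988) states that $\mathbb E(\sum\xi_k)^4\le81\,\mathbb E(\sum\xi_k^2)^2$. Apply it to each coordinate of $D$:
$$\mathbb E\|D\|_\infty^4\le81\,\mathbb E\sum_j\Big(\sum_kD_k(j)^2\Big)^2\le81\,\mathbb E\Big\|\sum_kD_kD_k^\top\Big\|_F^2=81\,\mathbb E\|G\|_F^2\le7^4n.$$

**(c)** By (1), we may assume $\lambda>0$. Fix a unit $v$. Let $y_t$ be supported on $S_t$ and such that $\bar By_t$ is the projection of $\bar v$ onto the column span of $\bar B_{S_t}$. Then $\|By_t\|\le1$ and $\sqrt\lambda\|y_t\|\le1$.

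The vector $\bar B(\hat u_t-\bar u_t)$ lies in that span, and $\bar B\bar u_t$ is orthogonal to it. Therefore $\langle B\hat u_t,v\rangle=\langle\bar B\bar u_t,\bar v\rangle+\langle\bar B\hat u_t,\bar By_t\rangle$, and
$$\langle D,v\rangle=\sum_t\delta_t\langle\bar B\bar u_t,\bar v\rangle+\sum_t\delta_t\langle B\hat u_t,By_t\rangle+\lambda\sum_t\langle y_t,z_{t+1}-z_t\rangle.$$

The first sum has $\psi_2$ norm at most $C$. This is Lemma A.1 for $\bar B/\sqrt{1+\lambda}$, with $\varepsilon_{\rm pr}=\varepsilon_{\rm iter}=0$.

The second sum is a martingale with at most $n$ increments. We have $|\delta_t|\le2$ and $\|\delta_t\hat u_t\|\le2\sqrt n$, so by (3) each increment has absolute value at most $4\sqrt\lambda+4\lambda\sqrt n$. By Azuma's inequality, its $\psi_2$ norm is at most $C(\sqrt{n\lambda}+n\lambda)$.

For the third sum, the standard rule makes the sets $S_t$ decrease. So for $t<t'$,
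$$\lambda\|y_t-y_{t'}\|^2\le\|\bar B(y_t-y_{t'})\|^2=\|\bar By_t\|^2-\|\bar By_{t'}\|^2.$$
Hence Lemma A.2 applies to $h_t=\sqrt\lambda\,y_t$, held constant after termination. It bounds the $\psi_2$ norm of the third sum by $C\sqrt{n\lambda}$.

Adding the three bounds and using $\sqrt{n\lambda}\le1+n\lambda$ proves (c). ∎

### B.4 Proof of Corollary 2.5

We use the splitting of Anand et al., with $\bar u_t$ in place of the exact direction:
$$D=\sum_t\big(\hat\delta_t+\varepsilon_t(p_t)\big)B\bar u_t+\sum_tB\big(\hat\delta_t(\hat u_t-\bar u_t)+\varepsilon_t-\varepsilon_t(p_t)\bar u_t\big).$$
To the first sum, apply Lemma A.1 with the matrix $\bar B/\sqrt{1+\lambda}$ and the vector $\sqrt{1+\lambda}\,(v,0)$.

For the second, feasibility gives $\|\hat\delta_t\hat u_t\|\le3\sqrt n$. Also $\|B\varepsilon_t\|\le n\varepsilon_{\rm iter}$ and $\|B\bar u_t\|\le\sqrt2$. By Lemma 3.1, each of its at most $n$ terms has norm at most $15\sqrt{n\lambda}+(n+\sqrt2)\varepsilon_{\rm iter}$. The Cauchy–Schwarz inequality finishes the proof. ∎

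## C Lower Bounds

### C.1 Proof of Theorem 2.1

**The input.** Put
$$K=\lfloor n/3\rfloor,\quad N=n-2K,\quad H=\lfloor n/8\rfloor,\quad\theta=s^{-1/4},\quad\Gamma=128n,\quad\Lambda=10\Gamma n^{3/2}.$$
For $j\in[N]$, let $\gamma_j=\Gamma(1+j/n)$. Name the standard basis vectors of $\mathbb R^{n+1}$ as $e_0$, then $e_i,e_i'$ for $i\in[K]$, then $e_j''$ for $j\in[N]$. Let $w=\sum_i(e_i'-e_i)$. The $n$ coordinates of the walk are of three kinds, each with an associated vector:

| Kind | Index | Vector |
|---|---|---|
| carrier | $i\in[K]$ | $c_i=\theta e_0+e_i+e_i'$ |
| stop | $i\in[K]$ | $c_i'=4e_i'$ |
| brake | $j\in[N]$ | $c_j''=\gamma_jw+\Lambda e_j''$ |

Let $V$ have these vectors as columns. We claim that $\sigma_{\min}(V)\ge1/3$. Suppose $y=V(a,a',a'')$, and let $\beta=\sum_j\gamma_ja_j''$.

- The $e''$ block of $y$ gives $\|a''\|\le\|y\|/\Lambda$, so $\sqrt K|\beta|\le\|y\|$.
- The $e$ block is $a-\beta\mathbf 1$, so $\|a\|\le2\|y\|$.
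- The $e'$ block is $a+4a'+\beta\mathbf 1$, so $\|a'\|\le\|y\|$.

This proves the claim. Also $\|V\|=O(n^{5/2})$.

Let $B_0=V(V^\top V)^{-1}$ and $B=B_0/3$. Then $\|B\|\le1$ and $\kappa_B=O(n^{5/2})$. The walks on $B$ and $B_0$ coincide, so we track $Y_t=B_0z_t$ and $X_t=\langle Y_t,e_0\rangle$.

**The exact directions.** Since $V^\top B_0=I$, each coordinate of $z_t$ is the inner product of its vector with $Y_t$. Let $c$ be the pivot's vector, and let $\Pi$ project onto the orthogonal complement of the vectors of the frozen coordinates. Then $B_0\hat u_t$ is the shortest vector that is orthogonal to those vectors and has inner product $1$ with $c$. That is,
$$B_0\hat u_t=\Pi c/\|\Pi c\|^2. \tag{5}$$

Call a carrier *fresh* at iteration $t$ if it was not the pivot at an earlier iteration, and *used* otherwise. Let $\tau$ be the first $t$ with $|X_t|\ge1/(8\theta)$ or $t=H+1$.

**Lemma C.1.** *The following holds at every iteration $t<\tau$.*

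*(i) If the pivot is a fresh carrier $i$, then $Y_{t+1}-Y_t=\xi_ic_i$. The two possible values of $\xi_i$ are $\pm\frac14-\langle Y_t,e_i'\rangle$, where $|\langle Y_t,e_i'\rangle|\le\frac1{256}$. Only stop $i$ freezes.*

*(ii) Otherwise, $\|Y_{t+1}-Y_t\|\le1/(32n)$ and only brakes freeze.*

*Proof.* Assume the statement for all earlier iterations. Then every carrier is active, and stop $k$ is frozen exactly when carrier $k$ is used. Moreover,
$$Y_t=\sum_{k\text{ used}}\xi_kc_k+Z_t,\qquad|\xi_k|\le0.26,\qquad\|Z_t\|\le\frac{t-1}{32n}.$$

*Carriers and other stops stay interior.* Consider a point $Y$ of one of two forms. Either $Y=Y_t+\xi c_i$ with $i$ fresh and $|\xi|\le0.26$, or $\|Y-Y_t\|\le1/(32n)$. Then $Y$ has a decomposition as above, with carrier $i$ included in the first case, and with remainder of norm at most $H/(32n)\le1/256$. Also $\theta|\langle Y,e_0\rangle|\le\frac18+0.26$. Hence every carrier $k$ satisfies
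$$|\langle c_k,Y\rangle|\le\theta|\langle e_0,Y\rangle|+|\langle e_k+e_k',Y\rangle|\le0.385+0.52+0.01<1. \tag{6}$$
Every active stop $k$, except stop $i$ in the first case, satisfies
$$|\langle c_k',Y\rangle|\le4/256<1. \tag{7}$$

*Case (i).* We have $\langle c_i,w\rangle=0$. So $c_i$ is orthogonal to all brake vectors, and to all stop vectors other than $c_i'$. Thus $\Pi c_i=c_i$, and no brake moves. Along $Y_t+\xi c_i$, stop $i$ has value $4\langle Y_t,e_i'\rangle+4\xi$, where $\langle Y_t,e_i'\rangle=\langle Z_t,e_i'\rangle$. It reaches $\pm1$ at the two stated values of $\xi$. By (6) and (7), no other coordinate reaches the boundary at or between these values.

*Case (ii).* By (6) and (7), it suffices to bound the length of the step.

Suppose first that the pivot is brake $j$. No frozen vector has an $e_j''$ component, so $\|\Pi c\|\ge\Lambda$. By (5) and $|\delta_t|\le2$, the step has length at most $2/\Lambda\le1/(32n)$.

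For the remaining pivots, call a brake *clean* at iteration $t'$ if it is active then and is not among $p_1,\dots,p_{t'}$. If brake $j$ is clean at $t'$, then (5) shows that no direction up to iteration $t'$ has an $e_j''$ component. Its coordinate therefore equals $\gamma_j\langle w,Y\rangle$ along the whole feasible segment of iteration $t'$.

The $\gamma_j$ are distinct and positive, so each iteration freezes at most one clean brake. At most one more is lost by becoming the pivot. Since $2H<N$, some brake is clean at iteration $t$. Consequently
$$|\langle w,Y\rangle|\le1/\Gamma\quad\text{along the feasible segment.} \tag{8}$$

Let $\Pi^0$ delete the components $e_k'$ for used $k$, and put $x=\Pi^0c$. If the pivot is a used carrier $i$, then $x=\theta e_0+e_i$. If it is stop $i$, then $x=4e_i'$. In both cases $|\langle w,x\rangle|\ge\|x\|/\sqrt2$.

Now $\Pi c=x-y$, where $y=\sum_ja_j\Pi^0c_j''$ is the projection of $x$ onto the span of the vectors $\Pi^0c_j''$ of the frozen brakes. The $e''$ block of $y$ gives $\Lambda\|a\|\le\|y\|\le\|x\|$. Therefore
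$$|\langle w,y\rangle|=\Big|\sum_ja_j\gamma_j\Big|\,\|\Pi^0w\|^2\le\frac{2\Gamma n^{3/2}}{\Lambda}\|x\|=\frac{\|x\|}5.$$
It follows that $|\langle w,\Pi c\rangle|\ge\|x\|/2\ge\|\Pi c\|/2$. By (8), the segment has length at most $4/\Gamma=1/(32n)$. ∎

**Accumulating variance.** If $|X_\tau|\ge1/(8\theta)$ with probability at least $\frac12$, then $\mathbb E|X_\tau|\ge s^{1/4}/16$.

Otherwise $\Pr[\tau=H+1]\ge\frac12$. At a restart $t<\tau$, the new pivot is a fresh carrier with conditional probability at least $(K-H)/n\ge\frac16$. By Lemma C.1, such a step changes $X$ with conditional variance
$$\theta^2\big(\tfrac1{16}-\langle Y_t,e_i'\rangle^2\big)\ge\theta^2/17.$$
Since $(X_t)$ is a martingale, summing over the $s$ restarts in $[1,H]$ gives $\mathbb EX_\tau^2\ge s\theta^2/204$. Lemma C.1 also gives $|X_\tau|\le1/(8\theta)+0.26\le1/(2\theta)$. Hence
$$\mathbb E|X_\tau|\ge2\theta\,\mathbb EX_\tau^2\ge s^{1/4}/102.$$

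In either case, $(|X_t|)$ is a submartingale, so $\mathbb E|\langle B_0z,e_0\rangle|\ge s^{1/4}/102$. Dividing by $3$ proves the theorem. ∎

### C.2 Proof of Theorem 2.2

**The input.** Put $K=\lfloor n/3\rfloor\ge8$ and $H=\lfloor K/8\rfloor$. Let $\sigma^2=\eta\sqrt K/2\le\frac12$ and $\alpha^2=1-\sigma^2$. Split $[n]$ into a set $J$ of size $2K$ and its complement $I$. With $e_0,\dots,e_n$ the standard basis of $\mathbb R^{n+1}$, define
$$b_i=e_i\quad(i\in I),\qquad b_j=\alpha e_0+\sigma e_j\quad(j\in J).$$
These unit vectors are linearly independent. Group $J$ into $K$ pairs, and give the two members of each pair opposite signs $\chi_j$. Let
$$v=\frac1{\sqrt{2K}}\sum_{j\in J}\chi_je_j,\qquad X=\langle Bz,v\rangle.$$
After a rotation of $\mathbb R^{n+1}$, which affects neither the walk nor (2), $X$ is a coordinate of $D$.

**The solver.** Let $\Xi_t$ be the sum of the steps $\delta_{t'}$ with $t'<t$ and $p_{t'}\in I$. Let $\tau$ be the first $t$ with $|\Xi_t|\ge\sqrt K/4$ or $t=H+1$. Let $w_t$ equal $\chi$ on the pairs whose members are both active, and $0$ elsewhere. If $t<\tau$ and $p_t\in I$, the solver returns
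$$\hat u_t=e_{p_t}+w_t/\sqrt K. \tag{9}$$
Otherwise it returns the exact direction.

**Only pivots freeze before $\tau$.** We argue by induction on $t<\tau$. For a pivot in $J$, let $k\ge2K-H\ge K$ be the number of other active indices in $J$. The exact direction vanishes on $I$. On each of those $k$ indices it equals $-\alpha^2/(\alpha^2k+\sigma^2)$, which has absolute value at most $1/K$.

Coordinates in $I$ thus stay at $0$ until they become pivots, so their steps have size at most $1$. A coordinate $j\in J$ that has not been the pivot has moved by at most $2H/K\le\frac14$ in the exact steps. In the steps (9) it has moved by $\chi_j\Xi_{t'}/\sqrt K$ in total, for some $t'\le\tau$. This has absolute value at most $\frac14+1/\sqrt K$.

These bounds also hold throughout the current step, as long as the pivot remains in $[-1,1]$. Their sum is less than $1$. So the pivot determines both endpoints and is the only coordinate to freeze. In particular, each step (9) has $\delta_t=\pm1$ with equal probabilities.

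**Backward error.** Consider a step (9). The entries of $w_t$ sum to zero, so the residual is
$$r=B\hat u_t=e_{p_t}+\frac{\sigma}{\sqrt K}\sum_jw_t(j)e_j,\qquad\|r\|\ge1.$$
Take $f_t=0$ and $E_t=-rr^\top M_t/\|r\|^2$. The columns of $M_t+E_t$ are orthogonal to $r$. The perturbed residual $r+E_t\hat x_t$ is a multiple of $r$. Hence $\hat x_t$ solves the perturbed least-squares problem.

The columns of $E_t$ indexed by $I$ vanish. A column $j\in J$ has norm $|\langle r,b_j\rangle|/\|r\|\le\sigma^2/\sqrt K=\eta/2$. Therefore $\|E_t\|\le\eta\sqrt{K/2}$. On the other hand, $\|M_t\|\ge\|M_t^\top e_0\|\ge\alpha\sqrt K\ge\sqrt{K/2}$. So (2) holds.

**Accumulating variance.** Let $\nu$ be the number of steps (9). Then $\mathbb E\nu=\mathbb E\Xi_\tau^2$. If $|\Xi_\tau|\ge\sqrt K/4$ with probability at least $\frac12$, then $\mathbb E\nu\ge K/32$.

Otherwise $\Pr[\tau=H+1]\ge\frac12$. At each $t<\tau$ a new pivot is drawn, and it lies in $I$ with conditional probability at least $(n/3-H)/n\ge\frac14$. This gives $\mathbb E\nu\ge H/8\ge K/128$.

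Before $\tau$, at least $7K/8$ pairs are fully active. Each step (9) therefore changes the martingale $\langle Bz_t,v\rangle$ by at least $\frac78\sqrt2\,\sigma\ge\sigma$ in absolute value. Hence $\mathbb EX^2\ge\sigma^2K/128$. Finally, $|X|\le\sigma\sqrt{2K}$ always, and $K\ge n/4$. We conclude that
$$\mathbb E|X|\ge\frac{\mathbb EX^2}{\sigma\sqrt{2K}}\ge\frac{\eta^{1/2}K^{3/4}}{256}\ge\frac{\eta^{1/2}n^{3/4}}{750}.\qquad∎$$
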